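\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\wcl}[1]{\overline{#1}^{\,\mathrm{w*}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ei}{ei}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\phi}{\varphi}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
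\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A converse to the duality theorem of convex programming in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an alternative for the minimization of a lower semicontinuous convex function $f$ over the closed affine subspaces of a Banach space. If $f$ satisfies an explicit condition, the duality gap is zero whenever the primal and dual problems have quasi relative interior feasible points. If it does not, the worst gap equals the trivial bound given by the Fenchel--Young inequality, at every feasible point and for every linear perturbation. In reflexive spaces the condition is interiority or compactness, up to finitely many dimensions. In general there is exactly one further case, which is described in the bidual and occurs in $\ell^1$. For problems of the form $f+g\circ A$ only the two classical cases occur. As applications, we show that extended monotropic programming has exactly two maximal classes of blocks, and we find all integral functionals on $L^p$ for which Rockafellar's monotropic duality theorem remains true.
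\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}\\
Primary 49N15, 90C25; Secondary 46B10, 46N10, 90C46

\noindent{\bfseries Keywords:} basic sequence, Fenchel conjugate, integral functional, monotropic programming, quasi-continuity, quasi relative interior, zero duality gap.

\section{Introduction}

A convex program and its dual have \emph{zero duality gap} when their optimal values agree. There are two classical reasons for this to happen: an interior feasible point, and compact level sets. Many natural problems in infinite dimensions have neither, and much work has gone into finding substitutes. In this paper we determine which properties of the objective function can serve as a substitute for all linear constraints at once.

Let $X$ be a Banach space and let $f\colon X\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. Given a closed subspace $S$, a point $b\in\dom f$ and $c\in X^*$, consider
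\begin{align*}
(P)\qquad v(P)&:=\inf\{f(x)-\scal{x-b}{c}\mid x\in b+S\},\\
(D)\qquad v(D)&:=\sup\{\scal{b}{y}-f^*(y)\mid y\in c+S^\perp\}.
\end{align*}
Put $\gap(S,b,c):=v(P)-v(D)$, read as $0$ if both values are $-\infty$. The gap does not change if $b$ is replaced by another feasible point of $(P)$, or $c$ by a feasible point of $(D)$. Weak duality and the choices $x=b$, $y=c$ give
\begin{equation}\label{trivial}
0\le\gap(S,b,c)\le\Delta(b,c):=f(b)+f^*(c)-\scal bc .
\end{equation}

When $X=X_1\times\cdots\times X_m$ and $f(x)=\sum_i f_i(x_i)$, problem $(P)$ is an \emph{extended monotropic program} with blocks $f_i$. Rockafellar \cite{Rock84} proved that the gap is always zero if every $X_i$ is the real line. Bertsekas \cite{Ber} and Tseng \cite{Tseng} extended this in finite dimensions, and Bo\c t and Csetnek \cite{BotCse} carried Bertsekas' closedness condition over to locally convex spaces. Borwein, Burachik and Yao then found an exact criterion. Applied to $f$ and the indicator function of $b+S$, their result \cite[Theorem~3.2]{BBY} says that $\gap(S,b,c)=0$ for all $c$ if and only if, for some $K>0$,
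\begin{equation}\label{BBY}
\wcl{\partial_\varepsilon f(x)+S^\perp}\subseteq\partial_{K\varepsilon}f(x)+S^\perp
\quad\text{for all }x\in(b+S)\cap\dom f,\ \varepsilon>0 .
\end{equation}

Condition \eqref{BBY} involves $f$ and $S$ together, whereas Rockafellar's theorem holds for every $S$. This leaves the question of which functions on an infinite-dimensional space have a duality theorem that holds for every $S$. Gaps can occur at boundary points even in finite dimensions, so it is natural to allow a Slater condition on both problems:
\begin{equation}\label{QRI}
b\in\qri\dom f\quad\text{and}\quad c\in\qri\dom f^* .
\end{equation}
Here $\qri$ is the quasi relative interior of Borwein and Lewis \cite{BorLew}. If $X$ is separable, such points exist for every $f$. The first half of \eqref{QRI} suffices when $S$ has finite codimension \cite{BorLew}, but not in general, as an example of Gowda and Teboulle shows \cite{GowTeb}.

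Two classes of functions for which \eqref{QRI} does suffice go back to Joly and Laurent \cite{JolLau}; see also Moussaoui and Volle \cite{MouVol}. The first consists of the \emph{quasi-continuous} functions, whose domains have nonempty interior in a closed affine hull of finite codimension. The second consists of the \emph{weakly inf-locally compact} functions, whose sublevel sets are weakly locally compact. These are the two classical reasons, up to finitely many dimensions.

We enlarge their union to the class of \emph{qualified} functions (Definition~\ref{def:q}). Our main result, Theorem~\ref{main}, states that \eqref{QRI} gives zero gap for every qualified function, and that for \emph{every other} function
\begin{equation}\label{worst}
\sup_S\ \gap(S,b,c)=\Delta(b,c)\quad\text{for all }b\in\dom f,\ c\in X^* .
\end{equation}
Outside the qualified class, therefore, nothing better than \eqref{trivial} holds for all linear constraints, however well $b$ and $c$ are placed. The situation is as follows.
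\[
\begin{array}{ccccc}
\begin{array}{c}\text{quasi-continuous, or}\\ \text{weakly inf-locally compact}\end{array}
&\Longrightarrow&\text{qualified}&\Longrightarrow&\text{zero gap under \eqref{QRI}}\\[3mm]
&&\text{not qualified}&\Longrightarrow&\text{\eqref{worst}}
\end{array}
\]
The first arrow reverses in reflexive spaces, but not in $\ell^1$ (Example~\ref{third}). The second reverses in separable spaces, except for functions that are affine on a closed affine domain (Corollary~\ref{iff}). Theorem~\ref{oper} gives the corresponding alternative for objectives $f+g\circ A$, the form raised at the end of \cite{BBY}. There only the two classical cases occur, in all Banach spaces.

The closest converse results known to us let other data vary. Ernst and Th\'era \cite{ErnThe} study the necessity of the Moreau--Rockafellar--Robinson condition for the subdifferential sum formula, when the domains are fixed and the functions vary. Ernst and Volle \cite{ErnVol} characterize the objectives on Euclidean space that have zero gap under all convex constraints. Here the function is fixed and only a linear constraint varies. For the indicator function of a subspace, \eqref{worst} comes down to constructing a nonclosed sum of closed subspaces, as in the theory of quasi-complements \cite{Mac}.

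Section~\ref{sec:pre} fixes notation and proves three elementary lemmas. Section~\ref{sec:main} contains the two alternatives and the example in $\ell^1$. In Section~\ref{sec:cons} we apply them to condition \eqref{BBY}, to extended monotropic programs and to integral functionals, and we show that in Hilbert space the worst gap is typical. Some open questions close the paper.

\section{Preliminaries}\label{sec:pre}

All spaces are real Banach spaces. We write $B_X$ for the closed unit ball of $X$, and we regard $X$ as a subspace of $X^{**}$. For a set $K$, we write $\iota_K$ for its indicator function, $\sigma_K$ for its support function, $K^\circ:=\{\sigma_K\le1\}$ for its polar, and $\cone K:=\bigcup_{t>0}tK$. The proper lower semicontinuous convex functions on $X$ form the class $\Gamma(X)$. For $f\in\Gamma(X)$, the biconjugate $f^{**}$ is defined on $X^{**}$. It extends $f$, and its epigraph is the weak$^*$ closure of $\epi f$. The $\varepsilon$-subdifferential at $b\in\dom f$ is $\partial_\varepsilon f(b):=\{c\mid\Delta(b,c)\le\varepsilon\}$, and it is nonempty for $\varepsilon>0$. We write $(f\oplus g)(x,y):=f(x)+g(y)$. See \cite{Zal} for standard convex analysis and \cite{AlbKal} for basic sequences.

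Let $K$ be convex. A point $x\in K$ lies in $\qri K$ if the closure of $\cone(K-x)$ is a subspace. Equivalently, every continuous linear functional that attains its maximum over $K$ at $x$ is constant on $K$. \emph{The set $\qri\dom f^*$ is always taken in the weak$^*$ topology}, so the functionals in question come from $X$. All other topological terms refer to the norm unless stated otherwise.

The \emph{essential interior} $\ei K$ is the interior of $K$ in $\aff K$ if $\aff K$ is closed and has finite codimension, and it is empty otherwise. Both $\ei K$ and $\qri K$ contain every half-open segment from one of their points towards a point of $K$. Both operations commute with finite products. A function $f\in\Gamma(X)$ is \emph{quasi-continuous} if $\ei\dom f\ne\varnothing$. Its restriction to $\aff\dom f$ is then continuous on $\ei\dom f$, by Baire's theorem.

\begin{definition}\label{def:q}
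A function $f\in\Gamma(X)$ is \emph{qualified} if at least one of the following holds.
\begin{itemize}
\item[(Q1)] $f$ is quasi-continuous.
\item[(Q2)] $f^*$ is quasi-continuous, and $X+\RR z$ meets $\ei\dom f^{**}$ for every $z\in\dom f^{**}\setminus X$.
\end{itemize}
\end{definition}

If $X$ is reflexive, this just says that $f$ or $f^*$ is quasi-continuous.

Replacing $f$ by $f(b+\cdot)-f(b)-\scal{\cdot}{c}$ moves $(b,c)$ to $(0,0)$ and preserves the gap and all the properties above. We call this \emph{normalization}. Afterwards $f(0)=0$ and
\[
v(P)=\inf_S f,\qquad v(D)=-\inf_{S^\perp}f^*,\qquad\Delta(0,0)=-\inf_X f .
\]
Since $-f^*(y)\le f(w)-\scal wy$ for all $w$ and $y$, we then have
\begin{equation}\label{dualbound}
\dist(w_n,S)\to0\quad\Longrightarrow\quad v(D)\le\liminf_n f(w_n).
\end{equation}
When $f(0)=0$ we use the bounded closed convex set
\[
C_f:=\{x\in B_X\mid f(x)\le1\}.
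\]

\begin{lemma}\label{L:cone}
Let $f\in\Gamma(X)$ with $f(0)=0$. Then $\cone\dom f=\cone C_f$ and $\cone\dom f^{**}=\cone\wcl{C_f}$, where the closure is taken in $X^{**}$.
\end{lemma}

\begin{proof}
The first equality follows from convexity, and clearly $\wcl{C_f}\subseteq\dom f^{**}$. Let $D:=\{f\le1\}$. If $(x,t)\in\epi f$, then $x/\max\{1,t\}\in D$. Hence
\begin{equation}\label{polar}
\scal x\psi\le\max\{1,t\}\quad\text{for all }(x,t)\in\epi f,\ \psi\in D^\circ .
\end{equation}
This inequality passes to $\epi f^{**}$. Since $C_f^\circ\subseteq D^\circ+B_{X^*}$, every $z\in\dom f^{**}$ is bounded above on $C_f^\circ$. The bipolar theorem gives $z\in\cone\wcl{C_f}$.
\end{proof}

\begin{lemma}\label{L:ei}
Let $K$ be a convex subset of a Banach space $Z$, with $0\in K$.
\begin{enumerate}
\item If $K$ is closed and bounded, and $\cone K+G=Z$ for a finite-dimensional subspace $G$, then $G\cap\ei K\neq\varnothing$.
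\item If $\ei K\ne\varnothing$ and a closed subspace $N$ misses $\ei K$, then some $\Phi\in N^\perp$ is negative on $\ei K$ and nonpositive on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_0:=\spn K$.

(i): The set $K+G$ is closed, convex and absorbing. By Baire's theorem and the boundedness of $K$, there are $r,R>0$ with $rB_Z\subseteq K+RB_G$. Let $G_0:=G\cap Z_0$ and write $G=G_0\oplus G_1$, so that $Z=Z_0\oplus G_1$ algebraically. The projection onto $G_1$ vanishes on $K$, so it is bounded on $rB_Z$. Thus $Z_0$ is closed and has finite codimension. Moreover $rB_{Z_0}\subseteq K+RB_{G_0}$.

The space $G_0$ lies in the span of finitely many points of $K$. A relative interior point $k_0$ of the convex hull of these points and $0$ satisfies $k_0+\rho B_{G_0}\subseteq K$ for some $\rho>0$. With $t:=\rho/(R+\rho)$ we get
\[
(1-t)k_0+trB_{Z_0}\subseteq tK+(1-t)(k_0+\rho B_{G_0})\subseteq K .
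\]
So $q:=(1-t)k_0\in\ei K$. For small $s>0$ write $-sq=k+g$ with $k\in K$ and $g\in G$. Then $(sq+k)/(1+s)\in G\cap\ei K$.

(ii): By the Hahn--Banach theorem, some continuous functional on $Z_0$ vanishes on $N\cap Z_0$ and is negative on $\ei K$. It is then nonpositive on $K$. Extend it linearly to $Z$ so that it vanishes on $N$. The extension is continuous, because $Z_0$ is closed and has finite codimension.
\end{proof}

The next lemma is a Banach space form of the duality between quasi-continuity and local compactness in \cite{JolLau}.

\begin{lemma}\label{L:loc}
Let $f\in\Gamma(X)$, $u\in\dom f$ and $\lambda>f(u)$.
\begin{enumerate}
\item $f^*$ is quasi-continuous if and only if $\{f\le\lambda\}\cap U$ is bounded for some weak neighbourhood $U$ of $u$.
\item $f$ is weakly inf-locally compact if and only if $f^*$ is quasi-continuous and $\dom f^{**}\subseteq X$. In that case $f$ satisfies \textup{(Q2)}.
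\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $u=0$ and $f(0)=0$.

(i): Suppose that $f^*\le M$ on $c+rB_N$, where $N$ is a closed subspace of finite codimension in $X^*$. Then $\scal x{c+y}\le\lambda+M$ whenever $f(x)\le\lambda$ and $y\in rB_N$. Choose $U$ on which $c$ and a basis of a complement of $N$ are bounded. Every element of $X^*$ is then bounded on $\{f\le\lambda\}\cap U$, so this set is bounded.

Conversely, we may take $U=\{x\mid|\scal x{\phi_i}|\le1,\ i\le k\}$. Suppose that $\|x\|<R$ on $\{f\le\lambda\}\cap U$, and put $h:=f+\iota_U$. By convexity $h(x)\ge\lambda\|x\|/R$ for $\|x\|\ge R$, and $h$ is bounded below on bounded sets. So $\dom h^*$ is a neighbourhood of $0$. As $\iota_U$ is continuous at $0$, we have $\dom h^*=\dom f^*+\spn\{\phi_i\}$. Fix $c\in\dom f^*$. Then $\cone(\dom f^*-c)+\spn\{c,\phi_1,\dots,\phi_k\}=X^*$. Lemmas~\ref{L:cone} and~\ref{L:ei}(i), applied to $f^*(c+\cdot)-f^*(c)$, show that $f^*$ is quasi-continuous.

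(ii): If $\dom f^{**}\subseteq X$, then bounded subsets of sublevel sets are relatively weakly compact, so (i) gives sufficiency. Conversely, let $f$ be weakly inf-locally compact. By (i), $f^*$ is quasi-continuous. A small multiple of $C_f$ lies in a weakly compact set, so $C_f$ is weakly compact. Lemma~\ref{L:cone} gives $\dom f^{**}\subseteq X$.
\end{proof}

\section{Our main results}\label{sec:main}

The positive halves of our theorems rest on the following result.

\begin{fact}[Attouch--Brezis]\label{AB}
\emph{(See \cite{AttBre}.)} Let $h\in\Gamma(Z)$ and let $N$ be a closed subspace of $Z$. If $\cone(\dom h+N)$ is a closed subspace, then $\inf_Nh=-\inf_{N^\perp}h^*$. In particular, this holds if $N$ meets $\ei\dom h$.
\end{fact}

The negative halves use two ingredients. A lack of compactness gives a basic sequence on which $f$ is small. A lack of interiority lets us tilt the span of this sequence off the domain of $f$, while moving its terms by amounts that tend to zero. By \eqref{dualbound}, the dual value stays small.

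We need two terms. Given $z\in X^{**}$, a bounded set $K\subseteq X$ containing $0$ is \emph{$z$-thin} if, for every finite-dimensional subspace $F\subseteq X$ and every $\delta>0$, there is $\phi\in F^\perp$ with
\[
\|\phi\|=1,\qquad\scal z\phi=0,\qquad\sigma_K(\phi)\le\delta .
\]
\emph{Thin} means $0$-thin. We call $z$ a \emph{limit direction} of a set $W\subseteq X\setminus\{0\}$ if it lies in the weak$^*$ closure of $\{w/\|w\|\mid w\in W\}$.

\begin{lemma}[Lack of interiority]\label{L:thin}
Let $f\in\Gamma(X)$ with $f(0)=0$.
\begin{enumerate}
\item If $f$ is not quasi-continuous, then $C_f$ is thin.
\item If $z\in X^{**}$ and $X+\RR z$ misses $\ei\dom f^{**}$, then $C_f$ is $z$-thin.
\end{enumerate}
\end{lemma}

\begin{proof}
(ii): Otherwise there are $F$ and $\delta>0$ such that $\sigma_{C_f}(\phi)\ge\delta\|\phi\|$ for every $\phi\in X^*$ annihilating $G:=F+\RR z$. By separation, the weak$^*$ closed convex set $\wcl{C_f}+G$ contains $\delta B_{X^{**}}$. By Lemma~\ref{L:ei}(i), $G$ meets $\ei\wcl{C_f}$. This set lies in $\ei\dom f^{**}$ by Lemma~\ref{L:cone}, a contradiction.

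(i): Use the same argument in $X$, with the closed convex set $C_f+F$.
\end{proof}

\begin{lemma}[Lack of compactness]\label{L:escape}
Let $f\in\Gamma(X)$ with $f(0)=0$, and let $\lambda>\inf f$. For $\chi\in X^*$ and $0<\delta<1$ put
\[
W(\lambda,\chi,\delta):=\{w\in X\mid f(w)\le\lambda,\ |\scal w\chi-1|\le\delta\}.
\]
\begin{enumerate}
\item If $f^*$ is not quasi-continuous, there is $\chi$ such that $0$ is a limit direction of $W(\lambda,\chi,\delta)$ for every $\delta$.
\item If $a\in\dom f^{**}\setminus X$, there are $\chi$ and $z\in(X+\RR a)\setminus X$ such that $z$ is a limit direction of $W(\lambda,\chi,\delta)$ for every $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): By Lemma~\ref{L:loc}(i), every sublevel set above $\inf f$ is unbounded. So there is $u\ne0$ with $f(u)<\lambda$. Choose $\chi$ with $\scal u\chi=1$. Given $\phi_1,\dots,\phi_k\in X^*$, the same lemma provides points $w\in W(\lambda,\chi,\delta)$ of arbitrarily large norm with $|\scal{w-u}{\phi_i}|\le1$ for all $i$. The numbers $\scal{w/\|w\|}{\phi_i}$ are then arbitrarily small.

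(ii): By Lemma~\ref{L:cone} we may scale $a$ so that $a\in\wcl{C_f}$. Choose $u$ with $f(u)<\lambda$. For small $t>0$ we have $(1-t)u+tC_f\subseteq\{f\le\lambda\}$. So $a':=(1-t)u+ta\notin X$ is the weak$^*$ limit of a bounded net in $\{f\le\lambda\}$. Along a subnet the norms converge to some $\rho\ge\|a'\|>0$. Take $z:=a'/\rho$ and any $\chi$ with $\scal{a'}\chi=1$.
\end{proof}

The next lemma uses the Mazur--Kadec--Pe\l czy\'nski selection of basic sequences (see \cite[Section~1.5]{AlbKal}). The additional point is that thinness survives when we add the unit ball of the selected subspace.

\begin{lemma}[Selection]\label{L:select}
Let $z\in X^{**}$ with $z=0$ or $z\notin X$. Let $C$ be $z$-thin, and let $z$ be a limit direction of each of the sets $W_1,W_2,\dots$ Then there are a basic sequence $w_n\in W_n$, with closed span $E$, and a closed separable subspace $Y$ with $E\subseteq Y\subseteq X$, such that $(C\cap Y)+B_E$ is thin in $Y$.
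\end{lemma}

\begin{proof}
The assumption on $z$ gives $\kappa>0$ such that $\dist(x,\RR z)\ge2\kappa\|x\|$ for all $x\in X$. This distance is the norm of $x$ as a functional on $\ker z\subseteq X^*$. For $n=1,2,\dots$ we choose the following objects, in this order.
\begin{itemize}
\item[(a)] A point $w_n\in W_n$ such that $v_n:=w_n/\|w_n\|$ satisfies $|\scal{v_n}\psi|\le\kappa2^{-n-2}$ for all $\psi\in\bigcup_{k<n}(\Psi_k\cup\{\phi_k\})$.
\item[(b)] A finite set $\Psi_n\subseteq B_{X^*}\cap\ker z$ such that $\max_{\psi\in\Psi_n}\scal x\psi\ge\kappa\|x\|$ on $\spn\{v_1,\dots,v_n\}$.
\item[(c)] A unit functional $\phi_n\in\ker z$ that vanishes at $v_1,\dots,v_n,x_1,\dots,x_{n-1}$ and has $\sigma_C(\phi_n)\le1/n$.
\item[(d)] A point $x_n\in B_X$ with $\scal{x_n}{\phi_n}\ge1/2$.
\end{itemize}
Step (a) is possible because the finitely many functionals involved lie in $\ker z$. Step (b) uses compactness of the unit sphere of the span, and step (c) uses $z$-thinness.

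Let $x=\sum_ia_iv_i$ be a finite sum, and let $M:=\|\sum_{i\le m}a_iv_i\|$ be the largest norm of its partial sums. Then $|a_i|\le2M$ for all $i$. For a suitable $\psi\in\Psi_m$,
\[
\|x\|\ge\scal x\psi\ge\kappa M-\sum_{i>m}2M\kappa2^{-i-2}\ge\kappa M/2 .
\]
Hence $(v_n)$ and $(w_n)$ are basic, and $|a_i|\le4\|x\|/\kappa$. By (a) and (c), $|\scal x{\phi_n}|\le2^{-n}\|x\|$ for all $x\in E$.

Let $Y$ be the closed span of all the $v_n$ and $x_n$, and let $K:=(C\cap Y)+B_E$. The restrictions $\phi_n|_Y$ converge weak$^*$ to $0$, have norm at least $1/2$, and satisfy $\sigma_K(\phi_n)\le1/n+2^{-n}$. If $F\subseteq Y$ is finite-dimensional, then $\|\phi_n|_F\|\to0$. Subtract from $\phi_n|_Y$ a norm-preserving extension of $\phi_n|_F$, and divide by the norm. Since $K$ is bounded, for large $n$ this gives unit functionals in $F^\perp$ on which $\sigma_K$ tends to $0$.
\end{proof}

The tilting is done by a nuclear operator. Its construction is modelled on the compact perturbations used for operators that are not semi-Fredholm \cite{LebSch}.

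\begin{lemma}[Perturbation]\label{L:pert}
Let $(w_n)$ be a basic sequence in $Z$, let $\Psi\subseteq Z^*$ be countable and nonempty, and let $K$ be thin in $Y$. Then there is a nuclear operator $T\colon Z\to Y$ such that $\|T\|\le1/2$, $\|Tw_n\|\to0$, and
\[
Tx\in\cone K\quad\Longrightarrow\quad Tx=0\ \text{ and }\ \scal x\psi=0\text{ for all }\psi\in\Psi .
\]
\end{lemma}

\begin{proof}
Let $E$ be the closed span of $(w_n)$, with basis projections $P_k$. For $\psi\in\Psi$, let $\psi_k\in Z^*$ be a norm-preserving extension of $\psi\circ P_k$. The sequence $(\psi_k)$ is bounded, so it has a weak$^*$ cluster point $\psi_\infty$, and $\psi_\infty=\psi$ on $E$. Let $\Theta$ be the countable set of all the functionals $\pm\psi_k$ and $\pm(\psi-\psi_\infty)$. Each member of $\Theta$ vanishes at all but finitely many $w_n$. A vector annihilated by $\Theta$ is annihilated by each $\psi_\infty$, and therefore by $\Psi$.

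List $\Theta$ as $(\theta_j)_{j\ge1}$, with every member repeated infinitely often, and put
\[
m_j:=1+\|\theta_j\|+\sup_n|\scal{w_n}{\theta_j}|<+\infty .
\]
We construct $e_j\in Y$ and unit functionals $\phi_j\in Y^*$ with $\scal{e_j}{\phi_i}=\delta_{ij}$. Given the terms with $i<j$, set
\[
L_j:=2\Big(1+\sum_{i<j}\|e_i\|\Big),\qquad\alpha_j:=\frac{2^{-j-1}}{L_jm_j}.
\]
By thinness, there is a unit functional $\phi_j$ that vanishes at $e_1,\dots,e_{j-1}$ and has $\sigma_K(\phi_j)\le\alpha_j/j$. Take $y\in2B_Y$ with $\scal y{\phi_j}=1$ and put $e_j:=y-\sum_{i<j}\scal y{\phi_i}e_i$. Biorthogonality is preserved and $\|e_j\|\le L_j$. Define
\[
Tx:=\sum_{j\ge1}\alpha_j\scal x{\theta_j}\,e_j .
\]
Then $T$ is nuclear and $\|T\|\le1/2$. The $j$th term of $Tw_n$ has norm at most $2^{-j-1}$ and is zero for large $n$. Hence $\|Tw_n\|\to0$.

Suppose that $Tx\in tK$ with $t>0$. Applying $\phi_j$ gives $\scal x{\theta_j}\le t/j$ for every $j$. Each $\theta\in\Theta$ and its negative occur infinitely often, so $\scal x\theta=0$. Thus $Tx=0$ and $\Psi$ annihilates $x$.
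\end{proof}

We can now prove the alternative.

\begin{theorem}\label{main}
Let $X$ be a Banach space and let $f\in\Gamma(X)$.
\begin{enumerate}
\item If $f$ is qualified, $b\in\qri\dom f$ and $c\in\qri\dom f^*$, then $\gap(S,b,c)=0$ for every closed subspace $S$.
\item If $f$ is not qualified, then for every $b\in\dom f$ and every $c\in X^*$,
\[
\sup_S\ \gap(S,b,c)=f(b)+f^*(c)-\scal bc .
\]
The supremum may be restricted to separable closed subspaces $S$ for which $b$ is the only feasible point of $(P)$. It is attained if $f^*$ is not quasi-continuous, and in particular if $X$ is reflexive.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize, so that $b=0$, $c=0$ and $f(0)=0$. Write $C:=C_f$.

(i): If (Q1) holds, Lemma~\ref{L:ei}(ii) with $N=\{0\}$ shows that $0\in\ei\dom f$, and Fact~\ref{AB} applies. So assume (Q2). There are two cases.

\emph{Case 1}: $S^{\perp\perp}\cap\dom f^{**}\subseteq X$.

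We claim that $S^\perp$ meets $\ei\dom f^*$. Otherwise Lemma~\ref{L:ei}(ii) gives $z\in S^{\perp\perp}$ that is nonpositive, and not identically zero, on $\dom f^*$. Then $f^{**}(z)\le\sup(-f^*)=f(0)=0$, so $z\in X$. This contradicts $0\in\qri\dom f^*$. We may therefore apply Fact~\ref{AB} to $f^*$ and $S^\perp$. Since $S^{\perp\perp}\cap X=S$, we obtain
\[
v(D)=\inf_{S^{\perp\perp}}f^{**}=\inf_Sf=v(P).
\]

\emph{Case 2}: there is $z\in(S^{\perp\perp}\cap\dom f^{**})\setminus X$.

We first show that $S^{\perp\perp}$ meets $\ei\dom f^{**}$. By (Q2) there are $x\in X$ and $t\in\RR$ with $x+tz\in\ei\dom f^{**}$. Let $X_0$ be the closed span of $\dom f$. As $\dom f^{**}\subseteq X_0^{\perp\perp}$, we have $x\in X\cap X_0^{\perp\perp}=X_0$. Suppose that $S^{\perp\perp}$ misses $\ei\dom f^{**}$. Lemma~\ref{L:ei}(ii) gives $\Phi\in X^{***}$ that vanishes on $S^{\perp\perp}$, is nonpositive on $\dom f^{**}$, and has $\Phi(x+tz)<0$. Since $0\in\qri\dom f$, the functional $\Phi$ vanishes on $X_0$. So $\Phi(x+tz)=0$, a contradiction.

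Take $q\in S^{\perp\perp}\cap\ei\dom f^{**}$. The space $Z_0:=\spn\dom f^{**}$ is closed and has finite codimension in $X^{**}$. By Lemma~\ref{L:cone}, the closed convex set $\wcl C-[0,1]q$ is absorbing in $Z_0$. So it contains $rB_{Z_0}$ for some $r>0$. Since $q$ annihilates $S^\perp$,
\begin{equation}\label{coer}
\sigma_C(\phi)\ge r\,\|\phi|_{Z_0}\|\quad\text{for all }\phi\in S^\perp .
\end{equation}

Let $V$ be the closed span of $C+S$. We claim that $\overline{C+S}$ is a neighbourhood of $0$ in $V$. Otherwise separation gives $\phi_n\in S^\perp$ with $\|\phi_n\|=\|\phi_n|_V\|=1$ and $\sigma_C(\phi_n)\to0$. By \eqref{coer}, the distance in $X^{***}$ from $\phi_n$ to the finite-dimensional space $Z_0^\perp$ tends to $0$. A subsequence therefore converges in norm to a functional that vanishes on $Z_0$ and on $S$, hence on $V$. This contradicts $\|\phi_n|_V\|=1$.

So $2\rho B_V\subseteq\overline{C+S}$ for some $\rho>0$. By successive approximation, each $x\in\rho B_V$ can be written as $\sum_{n\ge1}2^{-n}(k_n+s_n)$ with $k_n\in C$ and $s_n\in S$. The series $\sum2^{-n}k_n$ converges to a point of $C$, and $S$ is closed, so $x\in C+S$. Thus $\cone(\dom f+S)=V$, and Fact~\ref{AB} gives $v(P)=v(D)$.

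(ii): As $f$ is not qualified, it is not quasi-continuous, and one of the following two situations occurs.

Suppose first that $f^*$ is not quasi-continuous. Put $z:=0$ and take $\lambda_n>\inf f$ with $\lambda_n\to\inf f$. By Lemmas~\ref{L:thin}(i) and~\ref{L:escape}(i), the set $C$ is $z$-thin and $z$ is a limit direction of each set
\[
W_n:=\{w\ne0\mid f(w)\le\lambda_n\}.
\]
Otherwise there is $a\in\dom f^{**}\setminus X$ such that $X+\RR a$ misses $\ei\dom f^{**}$. Fix any $\lambda>\inf f$ and put $\lambda_n:=\lambda$. Lemmas~\ref{L:escape}(ii) and~\ref{L:thin}(ii) give $z\in(X+\RR a)\setminus X$ with the same two properties.

In either situation, take $(w_n)$, $E$ and $Y$ from Lemma~\ref{L:select}. Apply Lemma~\ref{L:pert} with $Z:=E$, with $K:=(C\cap Y)+B_E$, and with $\Psi$ the set of coefficient functionals of $(w_n)$. Put
\[
S:=\{v+Tv\mid v\in E\}\subseteq Y .
\]
This subspace is closed, because $\|v+Tv\|\ge\|v\|/2$.

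Let $x=v+Tv\in S\cap\dom f$. For large $t$ we have $x/t\in C\cap Y$ and $-v/t\in B_E$, so $Tv\in tK$. All coefficients of $v$ therefore vanish, and $x=0$. Thus $0$ is the only feasible point and $v(P)=0$. On the other hand $\dist(w_n,S)\le\|Tw_n\|\to0$, so \eqref{dualbound} gives $v(D)\le\lim_n\lambda_n$. In the first situation the gap equals $-\inf f=\Delta(0,0)$. In the second it is at least $-\lambda$, and we let $\lambda\downarrow\inf f$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] For quasi-continuous or weakly inf-locally compact $f$, part (i) is classical \cite{JolLau,MouVol}. The new statements are part (ii) and the remaining case of part (i).
\item[(b)] Part (ii) says that, for a function that is not qualified, $\gap(S,b,c)\le\varepsilon$ holds for all $S$ if and only if $c\in\partial_\varepsilon f(b)$. In particular, the gap vanishes for all $S$ only if $b$ already minimizes $f-c$ on the whole space.
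\end{itemize}
\end{remark}

The bidual clause in (Q2) cannot be replaced by compactness.

\begin{example}\label{third}
Let $X=\ell^1$ and
\[
Q:=\Big\{x\in\ell^1\ \Big|\ \Big(\sum_{k\ge n}|x_k|\Big)^2\le\sum_{k\ge n}x_k\ \text{ for every }n\Big\}.
\]
Then $f:=\iota_Q$ is qualified, but it is neither quasi-continuous nor weakly inf-locally compact. Hence $\gap(S,b,c)=0$ for every $S$, every $b\in\qri Q$ and every $c\in\ell^\infty$.
\end{example}

\begin{proof}
The set $Q$ is closed and convex, lies in $B_X$, and contains $0$ and the unit vectors $e_n$. So it has dense span and is not weakly compact, and $\dom f^{**}=\wcl Q\not\subseteq X$. If $x\in Q$ and $\delta>0$, then $x-\delta e_n\notin Q$ for large $n$. Thus $\ei Q=\varnothing$. The function $f^*$ is finite everywhere, so it remains to check the second clause of (Q2).

Write elements of $X^{**}$ as $x+\nu$ with $x\in\ell^1$ and $\nu\in c_0^\perp$. Recall that $\|x+\nu\|=\|x\|+\|\nu\|$. Let $\mathbf 1\in\ell^\infty$ be the constant sequence. Passing to weak$^*$ limits in the $n$th inequality defining $Q$, and then letting $n\to\infty$, we get
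\begin{equation}\label{ex1}
\|\nu\|^2\le\nu(\mathbf 1)\quad\text{whenever }x+\nu\in\wcl Q .
\end{equation}
We claim that $\wcl Q$ contains the open set
\begin{equation}\label{ex2}
\{x+\nu\mid(\|x\|+\|\nu\|)^2<\nu(\mathbf 1)-\|x\|\}.
\end{equation}
Let $x+\nu$ lie in this set, so that $\|\nu\|<1$. Split $\nu$ into its positive and negative parts $\nu^\pm$. By separation, each $\nu^\pm$ is a weak$^*$ limit of finitely supported vectors $y^\pm\ge0$ of norm $\|\nu^\pm\|$, supported beyond any prescribed index. So $x+\nu$ is a weak$^*$ limit of vectors $y=x'-y^-+y^+$, where $x'$ is a truncation of $x$ and the three supports follow one another in this order. For $n$ up to the start of the support of $y^+$,
\[
\sum_{k\ge n}y_k\ge\nu(\mathbf 1)-\|x\|\ge\|y\|^2 .
\]
For larger $n$, the tail of $y$ is nonnegative and has sum at most $1$. Hence $y\in Q$, which proves the claim.

If $z=x+\nu\in\wcl Q\setminus X$, then $\nu\ne0$. By \eqref{ex1}, the point $\nu/2\in X+\RR z$ lies in the set \eqref{ex2}. So (Q2) holds.
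\end{proof}

We turn to composite problems. Let $f\in\Gamma(X)$ and $g\in\Gamma(Y)$. Consider $(P)$ and $(D)$ for the function $h:=f\oplus g$, with $S$ the graph $\gra A$ of a bounded operator $A\colon X\to Y$. For $b=0$ and $c=0$ these are the Fenchel--Rockafellar problems
\[
\inf_{x\in X}\{f(x)+g(Ax)\}\quad\text{and}\quad\sup_{y\in Y^*}\{-f^*(-A^*y)-g^*(y)\}.
\]
Other values of $b$ and $c$ add translations and linear terms.

\begin{theorem}\label{oper}
Let $X,Y$ be Banach spaces, $f\in\Gamma(X)$, $g\in\Gamma(Y)$ and $h:=f\oplus g$.
\begin{enumerate}
\item Suppose that $g$ is quasi-continuous or $f$ is weakly inf-locally compact. If $b\in\qri\dom h$ and $c\in\qri\dom h^*$, then $\gap(\gra A,b,c)=0$ for every bounded operator $A$.
\item Otherwise, for every $b\in\dom h$ and every $c\in X^*\times Y^*$,
\[
\sup_A\ \gap(\gra A,b,c)=h(b)+h^*(c)-\scal bc ,
\]
and the supremum may be restricted to nuclear operators.
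\end{enumerate}
\end{theorem}

\begin{proof}
Normalize, so that $b=0$, $c=0$ and $f(0)=g(0)=0$.

(i): We use the following observation, which underlies \cite{BorLew}. In a locally convex space, let $D$ be a convex cone whose closure is a subspace, and let $N$ be a closed subspace of finite codimension. Then $D+N$ is a closed subspace. Indeed, the image of $D$ in the finite-dimensional quotient is convex and dense in a subspace, so it equals that subspace.

Put $S:=\gra A$. Suppose that $g$ is quasi-continuous. Then $0\in\ei\dom g$, so $Y_0:=\cone\dom g$ is a closed subspace of finite codimension. So is $N:=\{(x,y)\mid y-Ax\in Y_0\}$. Since $\cone\dom h+S=\cone\dom h+N$, the observation and Fact~\ref{AB} give $v(P)=v(D)$.

Suppose that $f$ is weakly inf-locally compact. Every $z\in X^{**}$ that is nonpositive on $\dom f^*$ has $f^{**}(z)\le0$, so it lies in $X$ by Lemma~\ref{L:loc}(ii). Together with Lemma~\ref{L:ei}(ii), this shows that $0\in\ei\dom f^*$. It also shows that the subspace $N_0:=\cone\dom f^*$ is weak$^*$ closed. Hence $N:=\{(x^*,y^*)\mid x^*+A^*y^*\in N_0\}$ is weak$^*$ closed and has finite codimension, and $\cone\dom h^*+S^\perp=\cone\dom h^*+N$. Use the observation in the weak$^*$ topology, and apply Fact~\ref{AB} to $h^*$ and $S^\perp$. As $\dom f^{**}\subseteq X$, we obtain
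\[
v(D)=\inf_{z\in X^{**}}\{f^{**}(z)+g^{**}(A^{**}z)\}=v(P).
\]

(ii): Fix $\lambda>\inf f$ and $u\in\dom g$. By Lemma~\ref{L:loc}(ii), one of the two parts of Lemma~\ref{L:escape} applies to $f$. The space $X$ is infinite-dimensional, so $\{0\}$ is $z$-thin for every $z$. Apply Lemma~\ref{L:select} with $C=\{0\}$ and $W_n=W(\lambda,\chi,2^{-n})$. This gives a basic sequence $(w_n)$ with
\[
f(w_n)\le\lambda\quad\text{and}\quad\scal{w_n}\chi\to1 .
\]
By Lemma~\ref{L:thin}(i), $C_g$ is thin. So is $K:=C_g+[-u,u]$, since we may add $u$ to the subspace $F$ in the definition. Choose $\xi_k\in\partial_{1/k}f(0)$, and take $T\colon X\to Y$ from Lemma~\ref{L:pert} with $\Psi:=\{\chi,\xi_1,\xi_2,\dots\}$. Put
\[
Ax:=Tx+\scal x\chi\,u .
\]
If $Ax\in\dom g$, then $Tx\in\cone K$. So $Tx=0$ and $\Psi$ annihilates $x$. Consequently $Ax=0$ and $f(x)\ge\scal x{\xi_k}-1/k=-1/k$ for every $k$. Thus $v(P)=0$. Since $Aw_n\to u$, the distance from $(w_n,u)$ to $\gra A$ tends to $0$, and \eqref{dualbound} gives $v(D)\le\lambda+g(u)$. Now let $\lambda\downarrow\inf f$ and $g(u)\to\inf g$.
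\end{proof}

\section{Further consequences of our main results}\label{sec:cons}

We begin with the functions for which feasibility alone is enough. By \cite{BBY}, condition \eqref{BBY} follows from the closed epigraph condition and from Bertsekas' condition, so the next result applies to these as well.

\begin{corollary}\label{nec}
Let $f\in\Gamma(X)$. Suppose that \eqref{BBY} holds for every closed subspace $S$ and every $b\in\dom f$, or equivalently that $\gap(S,b,c)=0$ for all $S$, $b$ and $c$. Then $f$ is qualified. If $X$ is reflexive, then $f$ or $f^*$ is quasi-continuous.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{main}(ii) gives $\partial f(b)=X^*$ for $b\in\dom f$. Then $\dom f=\{b\}$, so $f$ is weakly inf-locally compact and hence qualified, a contradiction.
\end{proof}

Call $f$ \emph{flat} if $\dom f$ is a closed affine subspace on which $f$ is affine. Then $\Delta$ vanishes on $\dom f\times\dom f^*$, and there is no gap when both problems are feasible.

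\begin{lemma}\label{L:qri}
Let $X$ be separable and let $f\in\Gamma(X)$ not be flat. Then some pair $(b,c)$ satisfies \eqref{QRI} and $\Delta(b,c)>0$.
\end{lemma}

\begin{proof}
Both quasi relative interiors are nonempty, by the argument of \cite{BorLew}. Indeed, assume that $f(0)=0$ and let $(x_n)$ be dense in $C_f$. A functional that attains its maximum over $\dom f$ at $\sum_{n\ge1}2^{-n}x_n$ is constant on $C_f$, and hence on $\dom f$. For $f^*$ the corresponding set is weak$^*$ compact and metrizable, and we use a weak$^*$ dense sequence.

Suppose that $\Delta=0$ on $\qri\dom f\times\qri\dom f^*$. Both $f$ and $f^*$ are continuous along segments in their domains, so $\Delta=0$ on $\dom f\times\dom f^*$. Fix $b\in\dom f$. Then $f(x)=f(b)+\sup_{c\in\dom f^*}\scal{x-b}c$ for all $x$, and all $c\in\dom f^*$ agree on $\dom f-b$. Hence $f$ is finite and affine on the closed affine hull of its domain, so it is flat.
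\end{proof}

\begin{corollary}[Quasi relative interior]\label{iff}
Let $X$ be separable and let $f\in\Gamma(X)$. Condition \eqref{QRI} implies $\gap(S,b,c)=0$ for every closed subspace $S$ if and only if $f$ is qualified or flat.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{main} with Lemma~\ref{L:qri}.
\end{proof}

In monotropic programming one combines blocks freely. There are exactly two maximal classes of blocks that allow this, apart from the flat functions.

\begin{corollary}[Extended monotropic programming]\label{emp}
Let $\mathcal F$ be a class of proper lower semicontinuous convex functions on separable Banach spaces, not all of them flat. The following are equivalent.
\begin{enumerate}
\item Every extended monotropic program that has blocks in $\mathcal F$, repetitions allowed, and satisfies \eqref{QRI} has zero duality gap.
\item All members of $\mathcal F$ are quasi-continuous, or all are weakly inf-locally compact.
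\end{enumerate}
\end{corollary}

\begin{proof}
A direct sum has either of the properties in (ii) exactly when each summand has it. So (ii)$\Rightarrow$(i) follows from Theorem~\ref{main}(i). If (ii) fails, choose $f_1,f_2,f_3\in\mathcal F$ such that $f_1$ is not weakly inf-locally compact, $f_2$ is not flat, and $f_3$ is not quasi-continuous. Apply Lemma~\ref{L:qri} to $f_1\oplus f_2\oplus f_3$, and Theorem~\ref{oper}(ii) to $f=f_1\oplus f_2$ and $g=f_3$.
\end{proof}

For instance, on $\ell^2$ let $f(x):=\sum_nx_n^2/n^2$ and let $g$ be the indicator function of the Hilbert cube. Each function alone has zero gap in every feasible program, the first by continuity and the second by compactness. Yet $f\oplus g$ satisfies \eqref{worst}.

The continuous analogue of Rockafellar's separable sum is an integral functional. Let $1\le p<\infty$ and $1/p+1/p'=1$. Let $\omega$ be a normal convex integrand on $[0,1]\times\RR$, let $\omega^*$ be its conjugate in the second variable, and put $I_\omega(x):=\int_0^1\omega(t,x(t))\,dt$.

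\begin{fact}[Rockafellar]\label{R}
\emph{(See \cite{Rock68,Rock71}.)} Suppose that $I_\omega$ is finite at some point of $L^p$ and $I_{\omega^*}$ is finite at some point of $L^{p'}$. Then $I_\omega\in\Gamma(L^p)$ and $I_\omega^*=I_{\omega^*}$. If $p=1$ and $I_{\omega^*}$ is finite on all of $L^\infty$, then $I_\omega-c$ has weakly compact sublevel sets for every $c\in L^\infty$.
\end{fact}

\begin{corollary}[Monotropic programming in $L^p$]\label{Lp}
Under the standing hypothesis of Fact~\ref{R}, the following are equivalent for $f:=I_\omega$ on $L^p$.
\begin{enumerate}
\item $\gap(S,b,c)=0$ for every closed subspace $S$, every $b\in\dom f$ and every $c\in L^{p'}$.
\item $f$ is qualified.
\item $I_\omega$ is finite on all of $L^p$, or $I_{\omega^*}$ is finite on all of $L^{p'}$.
\end{enumerate}
If these conditions fail, then \eqref{worst} holds.
\end{corollary}

\begin{proof}
(iii)$\Rightarrow$(i): Normalize. If $f$ is finite everywhere, apply Fact~\ref{AB} to $f$. If $f^*$ is finite everywhere, then $\dom f^{**}\subseteq L^p$, by reflexivity or by Fact~\ref{R}. Now apply Fact~\ref{AB} to $f^*$.

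(i)$\Rightarrow$(ii): This is Corollary~\ref{nec}.

(ii)$\Rightarrow$(iii): Let $I$ be either of the two functionals, acting on $L^r$, and let $x_0\in\dom I$. We use two properties of integrals.
\begin{itemize}
\item[(a)] If $x\in\dom I$ and $A$ is measurable, then $x_0+(x-x_0)1_A\in\dom I$. So the span of $\dom I-x_0$, and its annihilator, are stable under multiplication by the functions $1_A$.
\item[(b)] If $x\in L^r$ and $x_0+(x-x_0)1_{A_k}\in\dom I$ for all members $A_k$ of a finite partition of $[0,1]$, then $x\in\dom I$.
\end{itemize}
Since Lebesgue measure has no atoms, a finite-dimensional subspace of $L^1$ that is stable as in (a) must be $\{0\}$.

Suppose that $r<\infty$ and $I$ is quasi-continuous. By (a), $\aff\dom I=L^r$, so $\dom I$ has an interior point $x_0$. For any $x\in L^r$, a fine enough partition satisfies the hypothesis of (b). So $I$ is finite everywhere. This settles the case $p>1$, and also the case $p=1$ under (Q1). Now let $p=1$ and assume (Q2).

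\emph{Case 1}: $\dom f^{**}\not\subseteq L^1$. Then $f^{**}$ is quasi-continuous. Fix $y_0\in\dom f^*$. By Lemma~\ref{L:loc}(i) applied to $f^*$, there are $R>0$ and a weak neighbourhood $U$ of $y_0$ such that $\|y-y_0\|<R$ whenever $y\in U$ and $f^*(y)\le f^*(y_0)+1$. Suppose that some $y\in\dom f^*$ has $\|y-y_0\|>R$. Choose disjoint sets $A_n\subseteq\{|y-y_0|>R\}$ of positive measure, and put $y_n:=y_0+(y-y_0)1_{A_n}$. Bounded disjointly supported sequences in $L^\infty$ are weakly null, so $y_n\to y_0$ weakly. Also $f^*(y_n)\to f^*(y_0)$ and $\|y_n-y_0\|\ge R$, a contradiction. Thus $\dom f^*$ is bounded, and $f$ is finite everywhere.

\emph{Case 2}: $\dom f^{**}\subseteq L^1$. If $z\in(L^\infty)^*$ is constant on $\dom f^*$, then $z+\dom f\subseteq\dom f^{**}$, so $z\in L^1$. By (a), $\dom f^*$ therefore has an interior point. Normalize so that this point is $0$ and $f(0)=0$; the function remains an integral functional. Then $f$ is bounded below and $D:=\{f\le1\}$ is bounded. So $D$ is weakly compact, and hence uniformly integrable. Given $y\in L^\infty$, choose a partition so fine that $y1_{A_k}\in D^\circ$ for all $k$. By \eqref{polar} and the lower bound on $f$, each $y1_{A_k}$ lies in $\dom f^*$. By (b), so does $y$.

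The last assertion is Theorem~\ref{main}(ii).
\end{proof}

\begin{remark}
Corollary~\ref{Lp} shows that the Boltzmann--Shannon entropy $\int x\log x$ has zero gap in every feasible program on $L^1$, but satisfies \eqref{worst} on $L^p$ for $1<p<\infty$. The Burg entropy $-\int\log x$ and the indicator function of the nonnegative cone satisfy \eqref{worst} on every $L^p$ with $1\le p<\infty$.
\end{remark}

In a separable Hilbert space, most subspaces attain the worst gap. Give the set of closed subspaces the topology of strong convergence of their orthogonal projections. This makes it a Polish space.

\begin{proposition}[Typical subspaces]\label{generic}
Let $X$ be a separable Hilbert space, and let $f\in\Gamma(X)$ not be qualified. Let $b\in\dom f$ and $c\in\dom f^*$. For all $S$ in a dense $G_\delta$ set, $b$ is the only feasible point of $(P)$ and $c$ is the only feasible point of $(D)$. For these $S$ we have $\gap(S,b,c)=\Delta(b,c)$.
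\end{proposition}

\begin{proof}
Neither $f$ nor $f^*$ is quasi-continuous, and $S\mapsto S^\perp$ is a homeomorphism. So it suffices to treat $(P)$. Normalize. The set $C_f\setminus\{0\}$ is the union of the weakly compact sets $K_v:=\{x\in C_f\mid\scal xv\ge1\}$, where $v$ runs through a countable dense subset of $X$. We show that each set $\{S\mid S\cap K_v=\varnothing\}$ is open and dense.

If $S_n\to S$ and $x_n\in S_n\cap K_v$, then every weak cluster point of $(x_n)$ lies in $S\cap K_v$. This gives openness. Finite-dimensional subspaces are dense, so for density it is enough to approximate one of them, say $F$. Given $\delta>0$, Lemma~\ref{L:thin}(i) provides a unit vector $\phi$, orthogonal to $F$ and to $v$, with $\sigma_{C_f}(\phi)<\delta$. The subspace $F_\delta:=\{x+\delta\scal xv\phi\mid x\in F\}$ misses $K_v$, because $\scal y\phi=\delta\scal yv$ for $y\in F_\delta$. Finally, $F_\delta\to F$ as $\delta\to0$.
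\end{proof}

For example, the linear program $\inf\{\int x\mid x\ge0,\ x\in1+S\}$ in $L^2[0,1]$ has duality gap $1$ for a typical $S$. This is so even though both it and its dual have feasible points that are bounded away from zero.

\section{Conclusion}

Theorem~\ref{main} divides the lower semicontinuous convex functions on a Banach space into two classes. For qualified functions, the Slater condition \eqref{QRI} closes the gap for every linear constraint. For all other functions, the Fenchel--Young bound is the best estimate valid for every constraint. A duality theorem for such functions must therefore use information about the constraint, as \eqref{BBY} does. We have not classified the gaps that a qualified function can have when \eqref{QRI} fails, except for integral functionals, where there are none. The following questions remain open.
\begin{enumerate}
\item Which qualified functions on an infinite-dimensional space have zero gap in every feasible program?
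\item Which nonreflexive spaces carry a qualified function that is neither quasi-continuous nor weakly inf-locally compact?
\item What replaces Theorem~\ref{main} in Fr\'echet spaces?
\end{enumerate}

\end{document}
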